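# Independent Vector Analysis: The Order of the Alignment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Independent vector analysis (IVA) separates the sources in $K$ datasets and is also expected to align them, that is, to return them in the same order in every dataset. The alignment condition of Anderson, Fu, Phlypo, and Adalı examines two sources at a time. In this paper, we determine how many sources have to be examined together. Two suffice if and only if $K\le4$. In general, the number is $\Theta(\theta^K/\sqrt K)$, where $\theta=(27/4)^{1/3}\approx1.89$. This is the size of the largest family of sources that cannot be aligned although every proper subfamily can. When dependence between datasets is confined to a connected graph, the pairwise condition is valid exactly when the graph has neither $\mathsf K_{2,3}$ nor the six-cycle as a minor. We also characterize the classes of graphs for which a bounded number of sources suffices.

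## I. Motivation and Introduction

Independent component analysis (ICA), applied to several datasets separately, leaves an arbitrary permutation of the sources in each of them. Independent vector analysis (IVA) was introduced to make these permutations agree by using dependence across the datasets [1], [2]. A source need not, however, link all the datasets. In a multisubject study it may be dependent only within groups of subjects, and the groups may vary from source to source.

Anderson, Fu, Phlypo, and Adalı [3] allow for this through their notion of an $\alpha$-independent source, whose part in the datasets $\alpha$ is independent of the rest. Their Theorem 2 states that separated sources have a common permutation if and only if no two of them are $\alpha$-independent for the same nontrivial $\alpha$. Like their separation condition and their Cramér-Rao bound, this condition involves only pairs of sources. Its proof presumes that every misalignment can be traced to an exchange between two sources.

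Here we ask: *how many sources must be examined together to decide whether IVA can align them?* We call this number the alignment order. The pairwise condition turns out to be insufficient from five datasets on, and no condition on triples, or on any fixed number of sources, can replace it. We determine the order up to a constant factor, and we find all connected dependence graphs for which the pairwise condition is correct.

Related work is reviewed in Section II, notation is fixed in Section III, and the problem is formulated in Section IV. The order is determined in Section V, and dependence graphs are treated in Section VI. Section VII shows that the Cramér-Rao bound does not detect these ambiguities. The main construction occupies the appendices.

## II. Review of Existing Results

### A. Identification of IVA

For one dataset, the identification condition is due to Comon [4]. Second-order conditions for several datasets were given by Vía *et al.* [5], and non-Gaussian sources and dependent samples were included in [3]. Lahat and Jutten [6] treat multidimensional components. The recent survey [7] assumes that each source is dependent across the datasets. We know of no earlier study of the alignment order.

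### B. Reassembling set partitions

Alignment reduces to the question of whether the blocks of a list of set partitions can be reassembled in a second way. Sivashankar [8] studies lists for which they cannot. He uses the combinatorial form of the pairwise condition as a necessary condition and obtains upper bounds by counting small blocks. Our upper bound adapts that count. The five-point configuration (1) below is his Fig. 3, where it appears without reference to IVA.

Lists with three labeled blocks per partition and a unique assembly are the uniquely solvable puzzles of Cohn, Kleinberg, Szegedy, and Umans [9]. Their maximal size is $(\theta+o(1))^K$, by the hashing argument of Coppersmith and Winograd [10]. That result gives no lower bound on the alignment order, since adding a partition to a large puzzle may create an ambiguity among only a few partitions. We need an ambiguity that involves every member of the list.

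Our construction borrows the hashing of [10], quadratic weights as in Strassen's degenerations [11], an estimate for spans of random vectors in the spirit of Odlyzko [12], and a simple form of coding for defective memory [13].

## III. Mathematical Preliminaries

We write $[K]=\{1,\ldots,K\}$. The notation $X\sqcup Y$ denotes a union and asserts that $X$ and $Y$ are disjoint. The indicator vector of $X$ is $\mathbf 1_X$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

The cycle on $t$ vertices is $\mathsf C_t$, and $\mathsf K_{2,t}$ is the complete bipartite graph with parts of sizes $2$ and $t$. A *minor* of a graph is obtained by deleting vertices or edges and contracting edges. A *biconnected component* is a maximal 2-connected subgraph or an edge that lies on no cycle.

Apart from textbook facts, the proofs use two published results.

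- For $m\ge2$, some subset of $\{0,\ldots,m-1\}$ of size at least $me^{-C\sqrt{\log m}}$ has no nonconstant three-term arithmetic progression (Behrend [14]).
- For every $t\ge3$, every sufficiently large 2-connected graph has $\mathsf C_t$ or $\mathsf K_{2,t}$ as a minor [15, Prop. 9.4.2].

## IV. IVA Alignment Problem Formulation

As in [3], we observe $\mathbf X^{[k]}=\mathbf A^{[k]}\mathbf S^{[k]}\in\mathbb R^{N\times V}$ for $k\in[K]$, where $K\ge2$ and each $\mathbf A^{[k]}$ is invertible. Source $n$ is the matrix $\mathbf S_n\in\mathbb R^{K\times V}$ whose $k$th row is the $n$th row of $\mathbf S^{[k]}$. The sources are mutually independent, and their laws are unknown.

A source is *$\alpha$-independent* if its rows in $\alpha\subseteq[K]$ are independent of its other rows. Such sets are closed under complements. They are also closed under intersections: if the law factors along $\alpha$ and along $\beta$, then both factors of the first factorization split along $\beta$. The minimal nonempty sets of this kind therefore partition $[K]$, and the corresponding groups of rows are mutually independent.

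**Definition 1** (Blocks and cuts). The *blocks* of a source are the parts of this partition. A *cut* is a union of blocks other than $\emptyset$ and $[K]$.

Every list of partitions arises from some family of sources. For example, take independent and identically distributed (iid) samples with independent blocks, each block being multivariate Student $t$ with five degrees of freedom and dispersion $\mathbf I+\mathbf 1\mathbf 1^{\mathsf T}$.

Following [3, Thm. 2], we consider demixing matrices that separate each dataset, so that $\mathbf W^{[k]}\mathbf A^{[k]}$ is a scaled permutation matrix. For the Student sources above, every invertible solution with independent outputs has this form [4]. Let source $n$ appear as output $\sigma_k(n)$ in dataset $k$, and let $\mathbf Y_m\in\mathbb R^{K\times V}$ be output $m$. We call the nonempty sets
$$
\alpha_{n,m}=\{k:\sigma_k(n)=m\}
$$
*pieces*. The pieces of each source partition $[K]$, and so do the pieces of each output.

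**Lemma 1.** *The outputs are mutually independent if and only if every piece $\alpha_{n,m}$ is a union of blocks of source $n$.*

*Proof:* $(\Rightarrow)$ The rows of $\mathbf S_n$ in $\alpha_{n,m}$ are a function of $\mathbf Y_m$, and its other rows are a function of the other outputs.

$(\Leftarrow)$ All blocks of all sources are mutually independent, and different outputs are functions of disjoint collections of them. ∎

We call such a tuple $(\sigma_k)$ a *regrouping*. It is *trivial* if all the $\sigma_k$ are equal. A nontrivial regrouping gives a second IVA model for the same observations, with a different alignment.

**Definition 2** (Alignment order). A family of sources is *ambiguous* if it has a nontrivial regrouping. It is *critical* if it is ambiguous and no proper subfamily is. The *alignment order* $h(K)$ is the supremum of the sizes of critical families on $K$ datasets.

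A regrouping of a subfamily extends to the whole family by fixing the other sources. Hence $h(K)$ is the least number with the following property: a family can be aligned whenever all its subfamilies of at most that size can.

Two sources are ambiguous exactly when they share a cut. Thus [3, Thm. 2], read with the necessary convention $\alpha\ne[K]$, asserts that $h(K)=2$. Consider, however, the following three sources, whose blocks are separated by bars:
$$
\begin{array}{llll}
\text{sources:}&12\,|\,34\,|\,5,&14\,|\,35\,|\,2,&15\,|\,23\,|\,4,\\
\text{outputs:}&12\,|\,35\,|\,4,&14\,|\,23\,|\,5,&15\,|\,34\,|\,2.
\end{array}\tag{1}
$$
The cuts of the sources are the nine blocks and their complements, and all eighteen are distinct. The second line is nevertheless a nontrivial regrouping, so the family is critical.

## V. IVA Alignment Order

**Theorem 1** (Alignment Order). *We have $h(K)=2$ if and only if $K\le4$. There is an absolute constant $c>0$ such that, for all $K\ge2$,*
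$$
c\binom{K}{\lfloor K/3\rfloor}\le h(K)\le2\binom{K}{\lfloor K/3\rfloor}.\tag{2}
$$
*In particular, $h(K)=\Theta\big((27/4)^{K/3}/\sqrt K\big)$. For large $K$, the lower bound is attained by sources with exactly three blocks each.*

*Proof:* Two sources with a common cut give $h(K)\ge2$. Now take a critical family with $N\ge3$ and a nontrivial regrouping of it. By Lemma 2 below, every output has a piece of size at most $K/3$, and these pieces are distinct. Since $\binom K{j-1}\le\frac12\binom Kj$ for $j\le K/3$,
$$
N\le\sum_{j\le K/3}\binom Kj\le2\binom K{\lfloor K/3\rfloor}.
$$

If $K\le4$, an output with three or more pieces has at least two singleton pieces. Then $6\le2N\le K$, which is impossible. If $K\ge5$, we use (1) and add any further datasets to the blocks that contain dataset 1. This gives $h(K)\ge3$.

For large $K$, the lower bound in (2) follows from Lemmas 3 and 4 below. The other values of $K$ are covered by decreasing $c$. Stirling's formula gives the asymptotic form. ∎

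**Lemma 2.** *In a nontrivial regrouping of a critical family with $N\ge3$, all pieces are distinct sets, and every output has at least three pieces.*

*Proof:* No two sources share a cut, since such a pair would be an ambiguous proper subfamily. No piece equals $[K]$, since deleting its source and its output would leave a nontrivial regrouping of $N-1$ sources. Every piece is therefore a cut of its source. Pieces of different sources are thus distinct, and pieces of one source are disjoint. Finally, if an output had just two pieces $\alpha$ and $\alpha^c$, then $\alpha$ would be a cut of both contributing sources. ∎

The lower bound uses the following definition.

**Definition 3** (Ring). A *ring* of length $N\ge3$ on a set $\Omega$ is a cyclic sequence of subsets $T_i\subseteq\Omega$, $i\in\mathbb Z_N$, with real weights $w_i$, such that consecutive sets are disjoint and
$$
T_r\sqcup T_s=T_i\sqcup T_{i+1},\quad\{r,s\}\ne\{i,i+1\}\quad\Longrightarrow\quad w_r+w_s>w_i+w_{i+1}.\tag{3}
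$$

**Lemma 3.** *A ring of length $N$ on $\Omega$ gives a critical family of $N$ sources, each with three blocks, on $|\Omega|+3$ datasets.*

*Proof:* Add three datasets $x,y,z$ to $\Omega$, and give source $i$ the blocks
$$
P_i=T_i\cup\{x\},\qquad Q_{i+1}=T_{i+1}\cup\{y\},\qquad Z_i=\big(\Omega\setminus(T_i\cup T_{i+1})\big)\cup\{z\}.
$$
The outputs $P_{i+1}\,|\,Q_i\,|\,Z_i$ form a nontrivial regrouping.

Now consider any regrouping of a subfamily $F\subseteq\mathbb Z_N$. Every block contains exactly one of $x,y,z$. Each output therefore has the form $P_{r(i)}\,|\,Q_{s(i)}\,|\,Z_i$, with $T_{r(i)}\sqcup T_{s(i)}=T_i\sqcup T_{i+1}$. The maps $r:F\to F$ and $s:F\to F+1$ are bijections, so
$$
\sum_{i\in F}\big(w_{r(i)}+w_{s(i)}-w_i-w_{i+1}\big)=0.
$$
By (3), $\{r(i),s(i)\}=\{i,i+1\}$ for every $i\in F$.

If the regrouping is nontrivial, then $r(i)=i+1$ for some $i$. It follows that $i+1\in F$, and injectivity gives $r(i+1)=i+2$. Continuing in this way yields $F=\mathbb Z_N$. ∎

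**Lemma 4.** *For all large $m$, there is a ring of length at least $c\binom m{\lfloor m/3\rfloor}$ on a set of $m$ points.*

The proof has three parts. Appendix A constructs a graph on a constant fraction of the sets of size about $m/3$, whose edges satisfy (3) and whose components are very large. Appendix B supplies matchings that satisfy (3) without weights. These lose a factor $e^{O(\sqrt m)}$ in size, which is affordable because each component needs only one connecting edge. Appendix C uses them to join components into a tree and turns a tour of that tree into a ring. The resulting constant $c$ is extremely small, so the explicit families of the next section are better for moderate $K$.

## VI. Alignment Conditions for Structured Dependence

Applications often restrict which datasets interact directly. Throughout this section, $H$ is a connected graph on $[K]$.

**Definition 4** ($H$-local). A source is *$H$-local* if each of its blocks induces a connected subgraph of $H$. We write $h(H)$ for the largest size of a critical family of $H$-local sources.

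For example, a source with a positive density that factors over the cliques of $H$ is $H$-local. Indeed, the law of a block equals its conditional law given the other rows, and the latter factors over the connected components of the block. The complete graph imposes no restriction.

**Theorem 2** (Validity of the Pairwise Condition). *We have $h(H)=2$ if and only if $H$ has neither $\mathsf K_{2,3}$ nor $\mathsf C_6$ as a minor.*

*Proof:* $(\Rightarrow)$ By Lemmas 5 and 6 below, either minor gives $h(H)\ge3$.

$(\Leftarrow)$ By Lemma 5 and Theorem 1, we may assume that $H$ is 2-connected and has at least five vertices.

Take a longest cycle. By Menger's theorem, any vertex outside it lies on a path that joins two vertices of the cycle and otherwise avoids the cycle. If these two vertices are consecutive, the cycle can be lengthened. If they are not, we obtain a subdivision of $\mathsf K_{2,3}$. Hence the cycle contains every vertex, and the absence of a $\mathsf C_6$ minor gives $K=5$.

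Two crossing chords of a pentagon produce $\mathsf K_{2,3}$. So there are at most two chords, and two chords must share a vertex. It therefore suffices to treat the graph in which a vertex $0$ is joined to every vertex of the path $1,2,3,4$. In this graph, blocks that avoid $0$ are intervals of the path.

Suppose there is a critical family with $N\ge3$. Take a nontrivial regrouping and number the outputs so that $\sigma_0$ is the identity. By Lemma 2, each set
$$
U_n=\{k:\sigma_k(n)\ne n\}\subseteq\{1,2,3,4\}
$$
is nonempty. Call its maximal intervals the *runs* of $n$. There are at least three runs in total.

The blocks that are moved tile the runs in two ways. In the first, $U_n$ is tiled by the blocks leaving source $n$. In the second, it is tiled by the blocks arriving at output $n$. In the second tiling every run has at least two blocks, since otherwise a cut of source $n$ would be a block of another source. Both tilings use the same blocks, so the first has at least two blocks per run on average.

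For each run, let $E\subseteq\{\frac12,\frac32,\ldots,\frac92\}$ be the set of boundary points of its blocks in the first tiling. These sets have size at least two and average size at least three. No two of them share two points, because the interval between those points would be a common cut of two sources or would lie in two runs of one source.

We now have at least three such subsets of a five-point set. A set of size five excludes all others. A set of size four forces all others to have size two, which makes the average less than three. Hence all the sets have size three. But three triples that pairwise share at most one point cover at least six points, a contradiction. ∎

**Lemma 5.** *(a) If $H'$ is a connected minor of $H$ with at least two vertices, then $h(H')\le h(H)$. (b) The order $h(H)$ is the maximum of $h(H_0)$ over the biconnected components $H_0$ of $H$.*

*Proof:* (a) Since $H$ is connected, its vertices can be partitioned into connected sets, one for each vertex of $H'$, so that adjacent vertices of $H'$ receive adjacent sets. Replacing each dataset by its set turns an $H'$-local family into an $H$-local one. In any regrouping of any subfamily, $\sigma_k$ is constant on each of these sets. The regroupings therefore correspond bijectively, and criticality is preserved.

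(b) One inequality follows from (a). For the other, take a critical $H$-local family and a nontrivial regrouping. Some edge $kl$ has $\sigma_k\ne\sigma_l$. Let $H_0$ be its biconnected component, and let $\psi$ map each vertex to the unique nearest vertex of $H_0$.

If a connected set meets $H_0$, its image under $\psi$ is its intersection with $H_0$, and this intersection is connected. Otherwise its image is a single vertex. The partitions restricted to $H_0$ are thus $H_0$-local, and they are ambiguous by the choice of $kl$. Moreover, $\psi$ maps each block of a source into one block of its restriction. A nontrivial regrouping $(\tau_k)$ of a restricted subfamily therefore lifts to the nontrivial regrouping $(\tau_{\psi(k)})$ of the original subfamily. Hence the restricted family is critical. ∎

**Lemma 6.** *We have $h(\mathsf K_{2,t})\ge t$ for odd $t\ge3$, and $h(\mathsf C_{2s+2})\ge2s$ for $s\ge2$.*

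*Proof:* Let $t=2s+1$, and let the parts of $\mathsf K_{2,t}$ be $\{x,y\}$ and $\mathbb Z_t$. Give source $i\in\mathbb Z_t$ the blocks
$$
\{i\},\qquad\{x,i+1,\ldots,i+s\},\qquad\{y,i-s,\ldots,i-1\}.
$$
Every output has one block containing $x$, one containing $y$, and hence one singleton $\{i\}$. The set $\mathbb Z_t\setminus\{i\}$ has a unique tiling by two arcs of length $s$. The output is therefore source $i$, possibly with $x$ and $y$ interchanged.

Interchanging them for every $i$ is a nontrivial regrouping. An interchange at $i$ uses a block of source $i+s$, so it forces that source to be present and an interchange to occur at $i+s$. Since $\gcd(s,t)=1$, all the sources are needed.

For the cycle, name its edges $a_1,\ldots,a_s,b_1,\ldots,b_s,c_0,c_1$ in cyclic order. Deleting three edges partitions the cycle into three arcs. Take the $2s$ sources given by the triples $(a_i,b_i,c_0)$ and $(a_{i+1},b_i,c_1)$, with indices modulo $s$.

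Identify each block with the pair of deleted edges that bound it. The blocks then become the edges of the bipyramid with equator $a_1b_1a_2\cdots a_sb_s$ and apexes $c_0,c_1$. The sources are the black faces of its checkerboard coloring, a standard kind of Latin trade [16]. The white faces give a nontrivial regrouping.

Any two blocks running from an $a$ to a $b$ overlap, and the same holds for each of the other two kinds. Every output therefore has one block of each kind and is a face. If an output is white, its three black neighbors belong to the subfamily and are not outputs. Their remaining blocks must then lie in white outputs too. This propagates to every face, so the family is critical. ∎

**Theorem 3** (Bounded Order). *On a class of connected graphs, $h$ is bounded if and only if the biconnected components have bounded size.*

*Proof:* If their size is bounded, apply Lemma 5(b) and Theorem 1. Otherwise, by the result of [15] quoted in Section III, the class has $\mathsf C_t$ or $\mathsf K_{2,t}$ as a minor for arbitrarily large $t$. Lemmas 5(a) and 6 then show that $h$ is unbounded. ∎

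### A. Special Cases

If every source has at most two blocks, the pairwise condition is correct, because Lemma 2 requires at least $3N$ pieces. This includes the common assumption that each source is a single block.

If the datasets are frequency bins and only adjacent bins interact, then $H$ is a path and the pairwise condition is correct for every $K$. The same holds for any tree. If bins at distance two may also interact, then $H$ contains $\mathsf C_K$. The condition then fails for $K\ge6$, and the order grows without bound.

## VII. Example of Misalignment and the iCRLB

We now compare alignment with the induced Cramér-Rao lower bound (iCRLB) of [3]. Take zero-mean Gaussian sources with iid samples and covariances
$$
\mathbf R_n=\mathbf I+\sum_{\beta}\mathbf 1_\beta\mathbf 1_\beta^{\mathsf T}+\varepsilon\mathbf 1\mathbf 1^{\mathsf T},
$$
where $\beta$ runs over the blocks of the $n$th partition in the first line of (1). Define a second model in the same way from the second line, permuting the columns of each $\mathbf A^{[k]}$ according to the regrouping. For $\varepsilon>0$, every source is a single block, so neither model is ambiguous.

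By the proof of [3, Thm. 1], the Fisher information block of a pair $m\ne n$ is singular only if $\mathbf D\mathbf R_n=\mathbf R_m\mathbf D'$ for diagonal matrices that are not both zero. Let $\varepsilon=0$. The diagonal entries of this equation give $\mathbf D=\mathbf D'$. If $\mathbf D$ is singular, its support is a common cut. If it is invertible, the two partitions coincide. Neither happens within either line of (1). By continuity, the iCRLB on every interference to source ratio is $O(1/V)$ in both models, uniformly for small $\varepsilon$.

On the other hand, the two laws of the observations coincide at $\varepsilon=0$. Their Kullback-Leibler divergence is therefore $O(V\varepsilon^2)$, and Pinsker's inequality bounds their total variation distance by $O(\varepsilon\sqrt V)$.

As in [3], call an estimate successful if the dominant entries of $\mathbf W^{[k]}\mathbf A^{[k]}$ define the same permutation for all $k$. No estimate is successful for both models. Every estimator thus fails in one of them with probability at least $\frac12-O(\varepsilon\sqrt V)$. Reliable alignment needs at least of the order of $\varepsilon^{-2}$ samples, although the iCRLB does not deteriorate as $\varepsilon\to0$.

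## VIII. Conclusion

Alignment in IVA is a joint property of up to $\Theta((27/4)^{K/3}/\sqrt K)$ sources, and this order is attained. The pairwise condition of [3] is exact for at most four datasets. More generally, it is exact for precisely those connected dependence graphs that exclude $\mathsf K_{2,3}$ and $\mathsf C_6$ as minors. The best constants in (2), and sharp sample sizes for alignment near a critical family, remain to be determined.

## Appendix A: A Graph with Large Components

Throughout the appendices, $q$ is sufficiently large, $a=\lfloor q/3\rfloor-4$, and $\nu=\binom qa$. An *edge* is an unordered pair of distinct, disjoint subsets of $[q]$.

For an odd prime $p$, take independent uniform $\eta_0,\ldots,\eta_q\in\mathbb F_p$ and define
$$
f(X)=\eta_0+\sum_{i\in X}\eta_i.
$$
For disjoint sets, $f(X)+f(Y)$ depends only on $X\sqcup Y$. The values of $f$ are independent and uniform on sets whose indicators are affinely independent over $\mathbb F_p$.

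An affine subspace of dimension $j$ projects injectively onto some $j$ coordinates. Taking $j=1$ shows that any three distinct sets are affinely independent. Taking $j=2$ shows that four distinct sets are dependent only if two of the indicators have the same sum as the other two. This identity also holds over the integers, since $p\ge3$.

**Lemma 7.** *Let any $o(\nu)$ of the $a$-subsets of $[q]$ be forbidden. There is a graph $\mathcal G$, whose vertices are unforbidden $a$-sets and whose edges join disjoint sets, and a weight function $w$, such that:*

1. *$\mathcal G$ has at least $c\nu$ vertices and maximum degree at most $C$;*
2. *every component has at least $2^{q^{0.8}}$ vertices;*
3. *if $\{X,Y\}$ is an edge of $\mathcal G$ and $\{X',Y'\}$ is another pair of vertices with $X'\sqcup Y'=X\sqcup Y$, then $w(X')+w(Y')>w(X)+w(Y)$.*

*Proof:* Put $D=\binom{2a}a$ and $\Delta=\binom{q-a}a$. Then $\Delta/D=(1-o(1))2^{q-3a}$, where $12\le q-3a\le14$. Choose a prime $p\in[10D,20D]$. The number $d=\Delta/p$ lies in $[200,2000]$.

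Let $\mathcal G_0$ have as vertices the $a$-sets with $f(X)\in\{0,\ldots,(p-1)/2\}$. Join two disjoint vertices when their values of $f$ agree. The expected number of edges is at least $\nu d/4\ge50\nu$.

Regard these values as integers and set $w=f^2$. Suppose that $\{X,Y\}$ is an edge of $\mathcal G_0$ and that two vertices satisfy $X'\sqcup Y'=X\sqcup Y$. Then $f(X')+f(Y')=2f(X)$ as integers, because both sides are less than $p$. Hence
$$
w(X')+w(Y')-w(X)-w(Y)=\tfrac12\big(f(X')-f(Y')\big)^2,\tag{4}
$$
which is positive unless $\{X',Y'\}$ is also an edge of $\mathcal G_0$.

Let $\ell=\lceil q^{0.9}\rceil$. Delete an edge of $\mathcal G_0$ if

- (a) another edge has the same union;
- (b) more than $20d$ other edges meet it;
- (c) it has a forbidden endpoint; or
- (d) it lies on a cycle of length at most $\ell$.

Given that an edge is present, any third set has the same value of $f$ with probability $1/p$. Thus (a) has conditional probability at most $D/p\le1/10$. The conditional expected number of other edges meeting it is at most $2d$, so (b) also has conditional probability at most $1/10$. Rule (c) removes a fraction $o(1)$ of the expected number of edges, since the disjointness graph on $a$-sets is regular. We show below that (d) removes $o(\nu)$ edges in expectation.

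For some $f$, therefore, at least $35\nu$ edges remain. Repeatedly delete vertices of degree at most two, which costs at most $2\nu$ edges, and call the result $\mathcal G$. It has at least $33\nu$ edges and maximum degree at most $20d+1$, which gives 1). It has minimum degree at least three and no cycle of length at most $\ell$. Every component thus has at least $2^{\lfloor\ell/2\rfloor}$ vertices, which gives 2). Rule (a) and (4) give 3).

It remains to bound (d). Call a walk $X_0,\ldots,X_j$ of $a$-sets, with consecutive sets disjoint, *exceptional* if the sets are affinely independent and there is a vector
$$
\boldsymbol\gamma\in\mathbb F_p^{\{0,\ldots,j\}},\qquad\sum_i\gamma_i=1,\qquad\boldsymbol\gamma\ne\mathbf e_{j-1},\tag{5}
$$
for which $\sum_i\gamma_i\mathbf 1_{X_i}$ is the indicator of a set disjoint from $X_j$. Here $\mathbf e_i$ denotes a standard basis vector.

Every edge of type (d) starts an exceptional walk in $\mathcal G_0$ with $2\le j<\ell$: follow its cycle until the next set first lies in the affine span of the preceding ones. Let $\epsilon_j$ be the fraction of all $\nu\Delta^j$ walks that are exceptional. Each exceptional walk lies in $\mathcal G_0$ with probability at most $p^{-j}$. The expected number of edges of type (d) is therefore at most
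$$
\nu\sum_{2\le j<\ell}d^j\epsilon_j.\tag{6}
$$

To estimate $\epsilon_j$, form a binary matrix with $q$ independent columns $\boldsymbol\xi=(\xi_0,\ldots,\xi_j)$. Each column is a Markov chain that starts at 1 with probability $a/q$. A 1 is always followed by 0, and a 0 is followed by 1 with probability $a/(q-a)$.

Conditioned on all row sums being $a$, the rows form a uniformly random walk. This event has probability at least $(q+1)^{-\ell}$. Indeed, given that the earlier row sums equal $a$, the next one is binomial with mean and mode $a$.

Say that a column *violates* $\boldsymbol\gamma$ if $\boldsymbol\gamma^{\mathsf T}\boldsymbol\xi\notin\{0,1\}$ or $\boldsymbol\gamma^{\mathsf T}\boldsymbol\xi=\xi_j=1$. Fix $\boldsymbol\gamma$ satisfying (5). Every possible column can be turned into a possible violating column by changes within a fixed set of at most six positions:

- If $\boldsymbol\gamma$ is nonzero at two nonadjacent positions, set the entries next to them to zero. The four choices at those two positions give at least three values of $\boldsymbol\gamma^{\mathsf T}\boldsymbol\xi$, so one choice violates $\boldsymbol\gamma$.
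- If its support is $\{i,i+1\}$, then $\gamma_i\notin\{0,1\}$. Set $\xi_i=1$ and its neighbors to zero.
- Otherwise $\boldsymbol\gamma=\mathbf e_i$ with $i\ne j-1$. Set $\xi_i=\xi_j=1$ and their neighbors to zero.

This modification is at most $2^6$-to-one. It changes at most twelve factors in the probability of a column, and each factor lies in $[\frac14,1]$. A random column therefore violates $\boldsymbol\gamma$ with probability at least $2^{-30}$.

If the rows are affinely independent, some $j$ columns together with the all-ones column form an invertible matrix. Then $\boldsymbol\gamma$ is determined by these columns and their $j$ binary values $\boldsymbol\gamma^{\mathsf T}\boldsymbol\xi$. There are at most $(2q)^j$ choices of the positions and the values. For each choice, condition on the selected columns. The other columns are independent of them, and none may violate $\boldsymbol\gamma$. Hence
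$$
\epsilon_j\le(q+1)^\ell(2q)^\ell(1-2^{-30})^{q-\ell}.
$$
Since $\ell\log q=o(q)$, the quantity (6) is $o(\nu)$. ∎

## Appendix B: Clean Matchings

A set of edges $\mathcal M$ is a *clean matching* if no two of its edges share an endpoint and the following holds. Whenever $\{X,Y\}\in\mathcal M$ and $X',Y'$ are endpoints of edges of $\mathcal M$ with $X'\sqcup Y'=X\sqcup Y$, we have $\{X',Y'\}=\{X,Y\}$. Every subset of a clean matching is clean. The next lemma is a version of the hashing argument of [10].

**Lemma 8.** *Let $\mathcal E$ be a set of edges and let $1\le B\le4^q$. Suppose that every set is an endpoint of at most $B$ edges of $\mathcal E$, and that $2^{|X\cup Y|}\le B$ for all $\{X,Y\}\in\mathcal E$. Then there is a random clean matching $\mathcal M\subseteq\mathcal E$ such that, for every $\mathcal E'\subseteq\mathcal E$,*
$$
\Pr\{\mathcal M\cap\mathcal E'\ne\emptyset\}\ge\frac18\min\Big\{1,\frac{|\mathcal E'|}{Be^{C\sqrt q}}\Big\}.
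$$

*Proof:* Choose a prime $p\in[12B,24B]$ and a progression-free set $\mathcal B\subseteq\{0,\ldots,(p-1)/2\}$ as in Behrend's theorem. Call an edge $\{X,Y\}\in\mathcal E$ *live* if $f(X)=f(Y)\in\mathcal B$. This has probability
$$
\rho=|\mathcal B|/p^2\ge e^{-C\sqrt q}/B.
$$

Put a live edge in $\mathcal M$ unless some third set $Z$ with $f(Z)=f(X)$ is a subset of $X\cup Y$ or an $\mathcal E$-neighbor of $X$ or $Y$. There are at most $3B$ candidates for $Z$. Each edge thus belongs to $\mathcal M$ with probability at least $3\rho/4$.

By construction, $\mathcal M$ is a matching. If $X',Y'$ are as in the definition of a clean matching, then $f(X'),f(X),f(Y')$ is an arithmetic progression in $\mathcal B$. Hence $f(X')=f(X)$, and so $X'\in\{X,Y\}$. Thus $\mathcal M$ is clean.

Two distinct edges with a common endpoint or the same union never both belong to $\mathcal M$. The four endpoints of any other two edges are affinely independent. Indeed, the only remaining relations are $\mathbf 1_X-\mathbf 1_Y=\pm(\mathbf 1_{X'}-\mathbf 1_{Y'})$, and these force the edges to coincide. Any two distinct edges therefore both belong to $\mathcal M$ with probability at most $\rho^2$.

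Apply Bonferroni's inequality to $t=\min\{|\mathcal E'|,\lfloor1/\rho\rfloor\}$ edges of $\mathcal E'$. The required probability is at least
$$
\tfrac34t\rho-\tfrac12t^2\rho^2\ge\tfrac14t\rho\ge\tfrac18\min\{1,|\mathcal E'|\rho\}.\qquad∎
$$

## Appendix C: Construction of a Long Ring

Here we prove Lemma 4. Let $b=\lceil q^{0.6}\rceil$. Reserve $4b$ disjoint *cells* in $[q]$, each of size $\lceil q^{0.1}\rceil$. Call half of them even and half of them odd. Their union $J$ has size $O(q^{0.7})$. Put $L=[q]\setminus J$ and $u=|L|$.

Forbid the $a$-sets that contain a whole cell. They form a fraction at most $4b\,3^{-q^{0.1}}=o(1)$ of all $a$-sets. Let $\mathcal G$ and $w$ be given by Lemma 7. We call the vertices and edges of $\mathcal G$ *main*.

### A. An auxiliary tree

For $1\le j\le u/3$, consider all edges between $j$-subsets and $(j-1)$-subsets of $L$. Each $j$-set has $\Delta_j=\binom{u-j}{j-1}$ neighbors, and each $(j-1)$-set has $\binom{u-j+1}{j}\le q\Delta_j$ neighbors. Also,
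$$
2^{2j-1}\le2j\binom{2j-1}{j-1}\le q\Delta_j.
$$
Lemma 8 applies with $B=q\Delta_j$ and matches each $j$-set with probability at least $e^{-C\sqrt q}/(8q)$. Take $\lceil8q^2e^{C\sqrt q}\rceil$ independent matchings. The expected number of $j$-sets missed by all of them is at most $2^qe^{-q}<1$, so some outcome covers every $j$-set.

For each $j$ and each $j$-set, keep one such edge to a $(j-1)$-set, and *color* it by a matching from which it came. The result is a tree on all subsets of $L$ of size at most $u/3$, rooted at the empty set. We call its vertices and edges *auxiliary*. It has fewer than $2^b$ colors, and each color class is a clean matching. We identify the colors with nonzero words of $b$ bits.

### B. Attaching the components

The *trace* of a main vertex $X$ is $X\cap L$. Each trace comes from at most $2^{|J|}$ vertices. Any $t$ components of $\mathcal G$ therefore have at least $t\lambda$ distinct traces, where $\lambda=\lfloor2^{q^{0.8}-|J|}\rfloor$. By Hall's theorem, we can assign to each component $\lambda$ of its traces, with no trace assigned twice.

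Put $a'=a-|J|-1$. The $a'$-subsets of $L$ are auxiliary vertices, and they are smaller than every trace. Apply Lemma 8 to all edges between traces and $a'$-subsets of $L$, with $B=2^{u-a'}=2^{q-a+1}$. Its hypotheses hold because all endpoints are subsets of $L$ with sizes between $a'$ and $a$.

Each trace has at least
$$
\binom{u-a}{a'}\ge\binom{2a'}{a'}\ge\frac{2^{2a'}}{q+1}\ge\frac{B\,2^{-2|J|-17}}{q+1}
$$
neighbors. Since $|J|=O(q^{0.7})$, the $\lambda$ traces assigned to any one component lie on more than $Be^{C\sqrt q}$ edges. With probability at least $1/8$, one of these traces is matched.

By averaging, fix a clean matching for which the components with a matched assigned trace contain at least one eighth of the main vertices. Discard the other components. In each remaining component, choose a spanning tree and one vertex $X$ whose trace is assigned to it and matched, say to $Y$. Join $X$ to the auxiliary vertex $Y$ by an edge, called a *link*.

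Together with the auxiliary tree, this gives a tree $\mathcal T$ with at least $c\nu$ vertices, in which adjacent vertices are disjoint sets. No two links share an endpoint. Intersection with $L$ is injective on the endpoints of the links and maps the links to a clean matching.

### C. From the tree to a ring

Since $\mathcal G$ has bounded degree, we can *label* the main edges with a bounded number of labels so that edges sharing a vertex have different labels. Give all links one further label and all auxiliary edges another. Give the links the zero word as their color.

Let $v_0,\ldots,v_{N-1}$ be a closed walk that traverses each edge of $\mathcal T$ once in each direction, and write $e_i=\{v_i,v_{i+1}\}$. Its length $N$ is even and at least $c\nu$. The *signature* $g_i$ consists of the parity of $i$ and the labels of $e_{i-1}$ and $e_i$, in that order. The number $C_0$ of possible signatures is an absolute constant. Add them to $[q]$ as new points, and define
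$$
T_i=v_i\cup R_i\cup\{g_i\},
$$
where $R_i\subseteq J$ and the weight $w_i$ are chosen as follows.

- If $v_i$ is main, then $R_i=\emptyset$ and $w_i=w(v_i)$.
- If $v_i$ is auxiliary, then $w_i=0$, and $R_i$ records the colors of $e_{i-1}$ and $e_i$ in the $2b$ cells having the parity of $i$. A bit 1 is recorded by taking one point of its cell, and a bit 0 by taking none. If $v_i$ is linked to a main vertex $X$, the points are chosen outside $X$. This is possible because $X$ contains no whole cell.

Consecutive sets $T_i$ are disjoint. Their signatures differ, consecutive auxiliary vertices use different cells, and the choice just made handles the links.

To verify (3), suppose that $T_r\sqcup T_s=T_i\sqcup T_{i+1}$ and $w_r+w_s\le w_i+w_{i+1}$. Each set contains exactly one signature. After interchanging $r$ and $s$ if necessary, $g_r=g_i$ and $g_s=g_{i+1}$. Thus $e_r$ and $e_{s-1}$ have the same label as $e_i$. We claim that
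$$
\{v_r,v_s\}=\{v_i,v_{i+1}\}.\tag{7}
$$

- If $e_i$ is main, all four vertices are main and $v_r\sqcup v_s=v_i\sqcup v_{i+1}$. Then (7) follows from part 3) of Lemma 7.
- If $e_i$ is a link, all four vertices are endpoints of links. Intersecting with $L$ and using the clean matching of the links gives (7).
- If $e_i$ is auxiliary, so are all four vertices. Intersecting with the even and the odd cells gives $R_r=R_i$ and $R_s=R_{i+1}$. Hence $e_r$ and $e_{s-1}$ have the color of $e_i$. Intersecting with $L$ and using the clean matching of that color gives (7).

Because $\mathcal T$ is bipartite, all visits to a vertex have the same parity. So (7) gives $v_r=v_i$ and $v_s=v_{i+1}$. Two distinct edges at a vertex differ in their labels or, if both are auxiliary, in their colors. Hence $e_r=e_i=e_{s-1}$, and each of these steps goes from $v_i$ to $v_{i+1}$. That step occurs only once in the walk, so $r=i$ and $s=i+1$.

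We have obtained a ring of length at least $c\nu$ on $m=q+C_0$ points. Since $m-q$ and $\lfloor m/3\rfloor-a$ are bounded, $\nu\ge c\binom m{\lfloor m/3\rfloor}$. This proves Lemma 4. ∎
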